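\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\de}{\delta}
\newcommand{\La}{\Lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{On the subject-specific causal odds ratio\\ in two-arm studies with non-compliance\\ and no pre-treatment outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Conditional logistic regression removes a latent subject effect by comparing each subject before and after treatment. We determine how far randomization can replace this comparison when all $T$ binary responses follow the treatment, compliance is imperfect and the latent distribution is unrestricted. A nonzero log-odds ratio $\de$ for compliers is then generally not identified. However, the worst-case half-width of its identified set is asymptotic to an explicit constant times $\sqrt T\tanh^{2T}(\de/8)$. For $\de=1$ it is below $0.0014$ with three responses. For every fixed latent distribution, the rescaled identified set converges to an interval whose length is given by a Kullback--Leibler divergence from the hyperbolic secant law. For odds ratios up to about 320, an explicit estimator attains the minimax rate jointly in the sample size and in $T$. The link function matters: in the worst case the probit link identifies only the sign of the effect, and the complementary log-log link only locates the hazard ratio between consecutive Farey fractions.
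\end{abstract}

\section{Introduction}
In a trial with binary responses, the effect of the treatment on an individual is often described by a log-odds ratio $\de$ conditional on a latent subject effect $U$. Bartolucci \cite{B} studied how to estimate this effect for compliers without modelling the distribution of $U$; see \cite{BF} for non-compliance in both arms. His method conditions on the sum of a pre-treatment and a post-treatment response, whose logits must depend on $U$ in the same way. Many trials have no such pre-treatment response, for instance because everybody enters in the same state. If all the responses follow the treatment, conditioning on their sum removes $\de$ together with $U$.

Two lines of work deal with this situation. The first uses the assignment as an instrument. The common estimators of the odds ratio given $U$ are approximations or rely on a model for $U$, and logistic structural mean models, which target a different odds ratio, need auxiliary models \cite{TJC,RR,VBBG}. The second fits a mixed logistic model, usually with normal $U$. Treatment is then a between-subject covariate, and the sensitivity of its coefficient to the assumed distribution has long been debated, mainly through local expansions and numerical studies \cite{NHK,HK,LAM}. McCulloch and Neuhaus \cite{MN} review the evidence and find a large degree of robustness. To our knowledge, the underlying question has not been answered: by how much can $\de$ differ between two models that fit the data exactly?

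We answer it for $T$ repeated responses. The relevant scale is
\begin{equation}\label{rate}
e_T(\de)=\frac{32\sqrt{\pi T\cosh(\de/4)}}{\sinh(\de/4)}\,\tanh^{2T}(\de/8),\qquad\de>0.
\end{equation}
This is asymptotically the worst-case half-width of the identified set, constant included. For each fixed latent distribution the half-width is an explicit multiple of it (Theorem \ref{th1}). When $\de=1$, each further response divides $e_T$ by a factor between 52 and 65. Exploiting this near-identification does not change the order of the variance: for $|\de|\le\Delta\le5.77$, the minimax risk with $n$ subjects is of order $n^{-1/2}+e_T(\Delta)$ (Theorem \ref{th2}).

The closest mathematical work concerns fixed-effects panels, where the treatment varies within subjects. There, Chamberlain \cite{Ch} established the special role of the logit link, and Chernozhukov et al.\ \cite{CFHN} showed that bounds on average effects can shrink exponentially in $T$. The logit model is connected with truncated moment problems in \cite{DGK,DDL}, and \cite{DDL} bounds average effects by Chebyshev approximation. Dhaene and Weidner \cite{DW} construct approximately valid moment conditions. We share these ideas, but here there is no within-subject variation and all the information on $\de$ comes from comparing arms. Our estimating equation has the form of G-estimation \cite{Ro}, and the sharp constants come from Szeg\H o's theory of orthogonal polynomials \cite{Si}.

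Section 2 states the model. Section 3 describes the identified set and Section 4 the estimator. Section 5 treats occasion effects and other links, Section 6 gives numerical values, and Section 7 discusses limitations. The longer proofs are in the Appendix.

\section{The causal model}
Let $Z,X\in\{0,1\}$ be the assigned and the received treatment. Let $Y=(Y_1,\dots,Y_T)$, $T\ge2$, be binary post-treatment responses with sum $S$. Each subject has a real latent effect $U$ and a compliance type $C$, which is never-taker, complier or always-taker. Write $\La(u)=e^u/(1+e^u)$. We assume:
\begin{itemize}
\item[A1:] $Z$ is independent of $(U,C)$, and $p=P(Z=1)\in(0,1)$ is known;
\item[A2:] $X=0$ for never-takers, $X=Z$ for compliers and $X=1$ for always-takers, and compliers have probability $\pi_c>0$;
\item[A3:] $Y$ is independent of $Z$ given $(U,C,X)$;
\item[A4:] for compliers, given $(U,X)$, the responses are independent with success probability $\La(U+(X-\frac12)\de)$.
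\end{itemize}
Assumptions A1--A3 are randomization, monotonicity and the exclusion restriction. In A4, $\de$ is the causal parameter of \cite{B}, and centering $X$ only fixes the origin of $U$. The law $\mu$ of $U$ among compliers is arbitrary, and the responses of the other subjects are not modelled. Covariates may be regarded as part of $U$.

Let $P_x$ be the law of $Y$ for compliers who receive $x$. As in \cite{IR}, the other types cancel in the difference
\begin{equation}\label{ir}
E[h(Y)1\{X=x\}\mid Z=x]-E[h(Y)1\{X=x\}\mid Z=1-x]=\pi_c\int h\,dP_x .
\end{equation}
Thus $\pi_c$, $P_0$ and $P_1$ are identified. Conversely, changing $(\mu,\de)$ without changing $(P_0,P_1)$ leaves the observable law unchanged. The identified set is therefore
\[
I_T(\mu,\de)=\{\de':\ (\nu,\de')\text{ gives the same }(P_0,P_1)\text{ as }(\mu,\de)\text{ for some law }\nu\}.
\]
We call two values \emph{indistinguishable} if they lie in a common identified set. The worst-case half-width at $\de$ is
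\[
w_T(\de)=\sup\{\ep\ge0:\ \de-\ep\text{ and }\de+\ep\text{ are indistinguishable}\}.
\]
The sign of $\de$ is that of $P_1(Y_1=1)-P_0(Y_1=1)$, so it is identified. By symmetry we take $\de>0$ in the next section.

Finally, let $\cP$ be the space of real polynomials of degree at most $T$ in $\La(u)$. Each $f\in\cP$ has a unique expansion
\begin{equation}\label{bern}
f(u)=\sum_{s=0}^Tf_s\binom Ts\La(u)^s[1-\La(u)]^{T-s}.
\end{equation}
Knowing $(P_0,P_1)$ is thus the same as knowing $\int f(u\pm\de/2)\,d\mu$ for all $f\in\cP$.

\section{Behavior of the identified set}
Let $\iota(\mu)=\int\La'd\mu$ and let $\tilde\mu$ be the law $\La'\mu/\iota(\mu)$. Define
\[
\omega(u)=\frac1{2\pi\cosh(u/2)},\qquad
\gamma(\mu)=\exp[-\mathrm{KL}(\omega\,\|\,\tilde\mu)]=\exp\int\omega\log\frac{m\La'}{\iota(\mu)\,\omega}\,du\in[0,1],
\]
where $m$ is the density of the absolutely continuous part of $\mu$.

\begin{theorem}\label{th1}
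Assume A1--A4 and fix $\de>0$.
\begin{itemize}
\item[(i)] If $\mu$ has more than $2T$ support points, $I_T(\mu,\de)$ contains a neighborhood of $\de$.
\item[(ii)] For every law $\mu$, as $T\to\infty$,
\[
\frac{I_T(\mu,\de)-\de}{e_T(\de)}\longrightarrow[-\gamma(\mu),\gamma(\mu)]\quad\text{in Hausdorff distance.}
\]
If $0<\gamma'<\gamma(\mu)$, the set on the left contains $[-\gamma',\gamma']$ for all large $T$.
\item[(iii)] $w_T(\de)/e_T(\de)\to1$ as $T\to\infty$.
\end{itemize}
\end{theorem}

Throughout we write
\[
d=\de/2,\quad c=\cosh(\de/4),\quad\sigma=\sinh(\de/4),\quad\rho=\frac{c-1}{c+1}=\tanh^2(\de/8).
\]

\subsection{Contrasts between the arms}
Let $\cV_\de$ be the space of functions
\[
R(u)=F(u)-G(u),\qquad F(u)=f(u+d),\quad G(u)=g(u-d),\quad f,g\in\cP.
\]
By partial fractions, $\cV_\de$ consists of all ratios
\begin{equation}\label{rat}
\frac{Q(e^u)}{(1+e^{u+d})^T(1+e^{u-d})^T},\qquad\deg Q\le2T,
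\end{equation}
and $R$ determines $f$ and $g$ up to a common constant. For $\de'>0$, define a linear functional on $\cV_{\de'}$ by
\begin{equation}\label{L}
L(R)=\int[f(u+d)-g(u-d)]\,d\mu\quad\text{when }R(u)=f(u+\de'/2)-g(u-\de'/2).
\end{equation}
Then $\de'\in I_T(\mu,\de)$ if and only if $L$ is integration against a probability law.

\begin{proof}[Proof of Theorem \ref{th1}(i)]
A nonzero element of $\cV_{\de'}$ has at most $2T$ real zeros, so the inner product of $L^2(\mu)$ is nondegenerate on $\cV_{\de'}$. Hence there is a unique $\varphi\in\cV_{\de'}$ with $L(R)=\int R(1+\varphi)\,d\mu$ for all $R$. In the monomial basis of (\ref{rat}), $\varphi$ depends continuously on $\de'$, and it vanishes at $\de'=\de$. So $\sup|\varphi|\to0$ as $\de'\to\de$. For $\de'$ near $\de$, the measure $\nu=(1+\varphi)\mu$ is positive, has mass $L(1)=1$ and represents $L$.
\end{proof}

The two parts of $R$ can be recovered from its values on the imaginary axis. For $\re u\neq0$, put
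\begin{equation}\label{cauchy}
\psi(u)=\frac1{2\pi}\int_{-\pi}^{\pi}R(i\pi+it)\La'(u-it)\,dt.
\end{equation}
Then $\psi=F'$ for $\re u>0$ and $\psi=G'$ for $\re u<0$. Indeed, $F(z)$ is a power series in $e^{-z}$ for $\re z>-d$, and $G(z)$ is a power series in $e^z$ for $\re z<d$. The claim follows by integrating term by term against $\La'(z)=\sum_{k\ge1}(-1)^{k-1}ke^{\mp kz}$, valid for $\pm\re z>0$.

\subsection{A bound for every $T$}
We look for an almost vanishing contrast $R$ whose parts $F$ and $G$ increase. Start from the subject's risk difference, scaled to have maximum one:
\[
v(u)=\frac c\sigma[\La(u+d)-\La(u-d)]=\frac{1+\cosh d}{\cosh u+\cosh d}.
\]
Let $\chi_k(v)=\cos(k\arccos(2v-1))$ be the shifted Chebyshev polynomials. Take a nonzero combination $q$ of $\chi_0,\dots,\chi_{T-1}$ with nonnegative coefficients, and set
\[
R=v\,q(v),\qquad r(t)=R(i\pi+it),\qquad\kappa=\frac1\pi\int_0^\pi r(t)\cos t\,dt .
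\]
By (\ref{rat}), $R\in\cV_\de$. Let $\eta$ be any number such that $|R|\le\eta\La'$ on the real line. Put $b=-\log(1-\eta/\kappa)$, with $b=\infty$ if $\eta\ge\kappa$.

\begin{proposition}\label{sandwich}
Let $f,g$ correspond to this $R$. For all real $u$ and $\de_0$ with $\ep=|\de_0-\de|>b$,
\begin{equation}\label{sign}
\operatorname{sign}(\de_0-\de)\,[f(u+\de_0/2)-g(u-\de_0/2)]\ge[\kappa(1-e^{-\ep})-\eta]\,\La'(u)>0.
\end{equation}
Consequently no identified set has both a point below $\de-b$ and a point above $\de+b$. In particular $w_T(\de)\le b$.
\end{proposition}

\begin{proof}
The function $v(i\pi+it)=(1+\cosh d)/(\cosh d-\cos t)$ is even, at least one, and decreasing on $[0,\pi]$. Each $\chi_k$ is positive and nondecreasing on $[1,\infty)$. Hence $r$ is even, positive and decreasing on $[0,\pi]$, and $\kappa>0$. For real $u\ne0$, the real part of $\La'(u-it)$ is the derivative in $t$ of $\sin t/[2(\cosh u+\cos t)]$. Integrating (\ref{cauchy}) by parts gives
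\[
\psi(u)=\frac1\pi\int_0^\pi\frac{-r'(t)\sin t}{2(\cosh u+\cos t)}\,dt
\ge\La'(u)\,\frac1\pi\int_0^\pi-r'(t)\sin t\,dt=\kappa\La'(u).
\]
Let $[a,a']=[u-\ep/2,u+\ep/2]$, and let $u^*$ be the point of this interval nearest to zero, where $\La'$ is largest. Since $|(\log\La')'|\le1$,
\[
J:=\int_a^{a'}\psi\ge\kappa(1-e^{-\ep})\La'(u^*).
\]
If $\de_0>\de$, the left side of (\ref{sign}) is $F(a')-G(a)=J+R(u^*)$. If $\de_0<\de$, it is
\[
G(a')-F(a)=\begin{cases}J-R(a')&\text{if }a\ge0,\\ J-R(a)&\text{if }a'\le0,\\ J-R(a')+[R(0)-R(a)]&\text{if }a<0<a'.\end{cases}
\]
The last bracket is nonnegative, because $|v\,q(v)|\le q(1)=R(0)$ for $0\le v\le1$. In every case the left side is at least $J-\eta\La'(u^*)$, which proves (\ref{sign}).

Finally, the integral of $f(u+\de_0/2)-g(u-\de_0/2)$ against the latent law of a model with effect $\de_0$ depends only on $(P_0,P_1)$. It cannot be both positive and negative.
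\end{proof}

Since $v/\La'=4(c^2-\sigma^2v)$, the simple choice $q=\chi_{T-1}$ allows $\eta=4c^2$.

\subsection{The sharp constant}
The best constant requires a polynomial of Bernstein--Szeg\H o type,
\begin{equation}\label{q}
q=\sum_{k=0}^{T-1}(k+1)\rho^k\chi_{T-1-k},\qquad\eta=(c+1)^2+4c^2\sum_{k\ge T}(k+1)\rho^k.
\end{equation}
To see that this $\eta$ is admissible, write $2v-1=\cos\phi$. Then $q$ is a truncation of the series for $\re[e^{i(T-1)\phi}(1-\rho e^{-i\phi})^{-2}]$, while $v/\La'=(c+1)^2|1-\rho e^{-i\phi}|^2\le4c^2$. We denote by $b_T(\de)$ the value of $b$ given by (\ref{q}).

To evaluate $\kappa$, introduce
\[
B(z)=\frac{c+i\sinh(z/2)}{c-i\sinh(z/2)},\qquad\text{so that}\quad\chi_k(v)=\tfrac12(B^k+B^{-k}).
\]
We have $|B|=1$ on the real line and $|B|<1$ for $0<\im z<2\pi$. Moreover
\[
B(i\pi+it)=\frac{c-\cos(t/2)}{c+\cos(t/2)}=\rho\exp\Big[\frac{ct^2}{4\sigma^2}+O(t^4)\Big],
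\]
and this is increasing in $|t|\le\pi$. If the functions $\varphi_T$ are uniformly bounded and equicontinuous at zero, Laplace's method gives
\begin{equation}\label{laplace}
\frac1{2\pi}\int_{-\pi}^\pi\frac{\varphi_T(t)}{B(i\pi+it)^T}\,dt=\lambda_T[\varphi_T(0)+o(1)],\qquad
\lambda_T=\frac{\sigma\rho^{-T}}{\sqrt{\pi cT}}=\frac{32}{e_T(\de)}.
\end{equation}
Under (\ref{q}), $RB^T$ is uniformly bounded on the path of integration. Near $t=0$ it converges uniformly to $vB/[2(1-\rho B)^2]$, whose value at $t=0$ is
\[
\frac{c^2\rho}{2\sigma^2(1-\rho^2)^2}=\frac{(c+1)^2}{32}.
\]
Thus $\kappa\sim(c+1)^2/e_T(\de)$. Since $\eta\to(c+1)^2$,
\begin{equation}\label{basy}
b_T(\de)=[1+o(1)]\,e_T(\de),\quad\text{uniformly on compact subsets of }(0,\infty).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th1}(iii)]
The upper bound follows from Proposition \ref{sandwich} and (\ref{basy}). For the lower bound, apply part (ii), which is proved in Appendix A2, to the law with density proportional to $\cosh(u/2)e^{-au^2}$. Here $\tilde\mu$ has density proportional to $\omega(u)e^{-au^2}$, so $\gamma(\mu)\to1$ as $a\downarrow0$.
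\end{proof}

\section{A randomization-based estimator}
We observe $n$ independent subjects $(Z_j,X_j,S_j)$, and denote the true effect by $\de_0\in[-\Delta,\Delta]$.

\subsection{The estimator}
The procedure has two steps.
\begin{enumerate}
\item \emph{Scores.} For a trial value $\de>0$, take $R$ from (\ref{q}) and split it with $f(-\infty)=g(-\infty)=0$. In the notation of (\ref{bern}), set $h_\de(1,s)=f_s/\kappa$ and $h_\de(0,s)=g_s/\kappa$. Set also $h_{-\de}(x,s)=h_\de(1-x,s)$ and $h_0(x,s)=s/T$.
\item \emph{Comparison of the arms as randomized.} Compute
\[
\Psi_n(\de)=\frac1n\sum_{j=1}^n\Big(\frac{Z_j}p-\frac{1-Z_j}{1-p}\Big)h_\de(X_j,S_j),\qquad
\hat\de=-\Delta+\int_{-\Delta}^\Delta1\{\Psi_n(\de)>0\}\,d\de .
\]
\end{enumerate}
If $\Psi_n$ changes sign once, from positive to negative, $\hat\de$ is the point where it does so. No model is fitted for $U$ or for compliance.

The splitting in the first step is elementary. With $\La_\pm=\La(u\pm d)$, the contrast $R$ is a polynomial in $\La_+-\La_-$. Its mixed terms are removed by repeated use of
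\[
\La_+(1-\La_-)=e^\de\La_-(1-\La_+).
\]
This is the identity behind the conditional logistic estimator. Here it is applied to two potential outcomes that are never observed together.

\subsection{Properties of the estimator}
Fix $\iota_0\in(0,1/4)$, and let $\mathcal M$ be the set of all models satisfying A1--A4 with $|\de_0|\le\Delta$ and $\pi_c\,\iota(\mu)\ge\iota_0$. The last condition excludes trials with almost no compliers or almost deterministic responses.

\begin{theorem}\label{th2}
Let $\Delta>0$ satisfy $\sinh(\Delta/4)<2$. There is $K=K(\Delta,p,\iota_0)$ such that, for all $n\ge1$ and $T\ge2$,
\[
\frac{n^{-1/2}+e_T(\Delta)}K\le\inf_{\tilde\de}\sup_{\mathcal M}E|\tilde\de-\de_0|\le\sup_{\mathcal M}E|\hat\de-\de_0|\le K[n^{-1/2}+e_T(\Delta)],
\]
where the infimum is over all estimators. Moreover $\sup_{\mathcal M}E|\hat\de-\de_0|\le b_T^*+Kn^{-1/2}$, where $b_T^*=\sup_{0<\de\le\Delta}b_T(\de)\sim e_T(\Delta)$ as $T\to\infty$.
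\end{theorem}

In particular, the rate $n^{-1/2}$ is attainable uniformly over $\mathcal M$ if and only if
\[
T\ge\frac{\log n+\log\log n}{4\log\coth(\Delta/8)}-O(1).
\]

\begin{proof}
The constant $K$ may change from line to line. Appendix A3 shows that $b_T^*\sim e_T(\Delta)$ and that the scores are bounded uniformly in $T$ and $|\de|\le\Delta$. Hence $\operatorname{var}\Psi_n(\de)\le K/n$. Suppose that $|\de|\le\Delta$, $\de\neq0$ and $|\de-\de_0|=b_T^*+a$ with $a>0$. By (\ref{ir}) and (\ref{sign}), with the arms exchanged when $\de<0$,
\[
\operatorname{sign}(\de_0-\de)\,E\Psi_n(\de)\ge\iota_0(e^{-b_T^*}-e^{-b_T^*-a})\ge\iota_0e^{-2\Delta}a.
\]
So $\Psi_n(\de)$ fails to have the sign of $\de_0-\de$ with probability at most $\min\{1,K/(na^2)\}$. Now
\[
\hat\de-\de_0=\int_{\de_0}^\Delta1\{\Psi_n>0\}\,d\de-\int_{-\Delta}^{\de_0}1\{\Psi_n\le0\}\,d\de .
\]
The values within $b_T^*$ of $\de_0$ contribute at most $b_T^*$ in absolute value. Integrating the probability bound over $a$ shows that the others contribute at most $Kn^{-1/2}$ in expectation. Together with $|\hat\de-\de_0|\le2\Delta$, which covers small $T$, this proves the upper bounds.

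For the lower bound, take full compliance and $\mu=N(0,\tau^2)$, with $\tau$ so small that $\iota(\mu)>\iota_0$. The data on a subject arise from $(Z,U+(Z-\frac12)\de_0)$ through a kernel free of $\de_0$. The divergence between the samples with $\de_0=0$ and $\de_0=\min(\Delta,\tau)n^{-1/2}$ is therefore at most $1/8$. Le Cam's two-point bound gives the term $n^{-1/2}$.

Next, $\gamma(\mu)>0$. By Theorem \ref{th1}(ii), for large $T$ the model $(\mu,\Delta)$ has the same observable law as some $(\nu_T,\Delta-\gamma(\mu)e_T(\Delta)/2)$. Every estimator has risk at least $\gamma(\mu)e_T(\Delta)/4$ at one of the two. The treated success probability has the same first $T$ moments in both models. Hence $\nu_T\to\mu$ weakly, and $\iota(\nu_T)\ge\iota_0$ eventually. For each of the finitely many remaining $T$, the proof of Theorem \ref{th1}(i) gives two models in $\mathcal M$ with different effects and the same observable law.
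\end{proof}

\section{Dealing with occasion effects and other links}
\subsection{Occasion effects}
Replace the success probability in A4 by $\La(U+\alpha_t+X\de_t)$, where $\alpha_1=0$ and the other parameters are unknown. The odds of discordant pairs under $P_0$ and $P_1$ identify every $\alpha_t$ and $\de_t-\de_1$. Only $\de_1$ remains, and its ambiguity is still exponentially small when the $\alpha_t$ are bounded.

\begin{proposition}\label{occ}
If $\de-\ep$ and $\de+\ep$, with $\ep\ge0$, are indistinguishable values of $\de_1$, then
\[
1-e^{-\ep}\le2(e^{|\de|}-1)\,|\Pi|,\qquad\Pi=\prod_{t=2}^T\tanh\frac{\de-\alpha_t}4.
\]
\end{proposition}

\begin{proof}
Let $\mathcal G$ be the space of polynomials of degree at most $T$ in $e^u$, divided by $\prod_t(1+e^{u+\alpha_t})$. Each element is the conditional mean of a function of $S$ under control. We claim that some $g\in\mathcal G$ satisfies
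\[
|\La(u+\de)-g(u)|\le2(e^{|\de|}-1)|\Pi|\,\La'(u+\de).
\]
This is clear if $\de$ equals some $\alpha_t$. Otherwise, let
\[
R(u)=\frac{\cos\big(2\sum_{t\ge2}\arctan e^{(u+\alpha_t)/2}\big)}{\cosh((u+\de)/2)\cosh(u/2)}.
\]
The numerator is a polynomial of degree at most $T-1$ in $e^u$, divided by $\prod_{t\ge2}(1+e^{u+\alpha_t})$. Its value at $e^u=-e^{-\de}$ is $(\Pi+1/\Pi)/2$. Partial fractions give
\[
R(u)=\frac{\Pi+1/\Pi}{\sinh(\de/2)}\,[\La(u+\de)-g(u)],\qquad g\in\mathcal G.
\]
The claim follows from $|R(u)|\le4e^{|\de|/2}\La'(u+\de)$.

Now $|\La(u+\de\pm\ep)-\La(u+\de)|\ge(1-e^{-\ep})\La'(u+\de)$. If the stated inequality failed, the identified quantity $P_1(Y_1=1)-\int g\,d\mu$ would have opposite signs in the two models.
\end{proof}

\subsection{Other links}
Now replace the success probability in A4 by $\Phi(U+X\de)$, with $\Phi$ the standard normal distribution function, or by $1-\exp(-e^{U+X\de})$.

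\begin{theorem}\label{th3}
Fix any $T$. With the probit link, any two positive values of $\de$ are indistinguishable. With the complementary log-log link, two values $\de<\de'$ are indistinguishable if and only if $[e^\de,e^{\de'}]$ contains no fraction $j/k$ with $1\le j,k\le T$.
\end{theorem}

\begin{proof}
Call a sequence $\varphi_0=1,\varphi_1,\dots,\varphi_N$ of positive functions \emph{ordered} if all the ratios $\varphi_{j+1}/\varphi_j$ tend to zero at the same end of the real line. We first show that any two ordered sequences of equal length have the same integrals under suitable probability laws.

For each sequence, let $\mathcal C_j$ be the convex cone generated by the vectors $(\varphi_j(u),\dots,\varphi_N(u))$. The functions are linearly independent, so $\mathcal C_j$ has nonempty interior. Its closure contains $(1,0,\dots,0)$. Dropping the first coordinate maps its interior onto the interior of $\mathcal C_{j+1}$ \cite[Theorem 6.6]{Rock}. So if $y$ is interior to $\mathcal C_{j+1}$, then $(a,y)$ is interior to $\mathcal C_j$ for all large $a$. Starting from $j=N$, backward induction gives a point common to the two cones $\mathcal C_0$. Dividing by its first coordinate yields the two laws.

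For the probit link, the sequence
\[
1,\ \Phi(u+\de),\ \Phi(u),\ \Phi(u+\de)^2,\ \Phi(u)^2,\ \dots,\ \Phi(u)^T
\]
is ordered at $-\infty$ for every $\de>0$. Its integrals determine $(P_0,P_1)$, which proves the first claim.

For the other link put $W=\exp(-e^u)$. Knowing $(P_0,P_1)$ amounts to knowing the integrals of $W^j$ and $W^{ke^\de}$ for $1\le j,k\le T$. If no $j/k$ lies in $[e^\de,e^{\de'}]$, the exponents are distinct and have the same order under $\de$ and $\de'$. Sorting by exponent gives two sequences ordered at $+\infty$. If some $j/k$ lies in the interval, the identified quantity $\int(W^j-W^{ke^\de})\,d\mu$ has the sign of $ke^\de-j$, which differs between $\de$ and $\de'$.
\end{proof}

The laws built in this proof may put most of their mass far into one tail. The theorem concerns guarantees that hold for every latent distribution.

\section{A numerical illustration}
Table \ref{tab} reports the bound of Proposition \ref{sandwich} for $q=\chi_{T-1}$ and $\eta=4c^2$. The integral $\kappa$ has a closed form, obtained by differentiating
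\[
\frac1\pi\int_0^\pi\frac{\cos t}{\cosh d-\cos t}\,dt=\coth d-1
\]
repeatedly with respect to $\cosh d$.

\begin{table}[ht]\centering
\begin{tabular}{ccccc}\hline\hline
$\de$&$T=2$&$T=3$&$T=4$&$T=5$\\\hline
0.5&$0.0081$&$4.2\cdot10^{-5}$&$2.0\cdot10^{-7}$&$8.6\cdot10^{-10}$\\
1&$0.072$&$0.0014$&$2.5\cdot10^{-5}$&$4.4\cdot10^{-7}$\\
2&$1.3$&$0.050$&$0.0034$&$2.3\cdot10^{-4}$\\\hline\hline
\end{tabular}
\caption{\em Upper bounds on $w_T(\de)$, rounded upward. They hold for all latent distributions.}\label{tab}
\end{table}

The asymptotic formula is close to these bounds already for small $T$. For $\de=1$ it gives $0.077$, $0.0015$, $2.6\cdot10^{-5}$ and $4.5\cdot10^{-7}$. For $\mu=N(a,\tau^2)$, the factor in Theorem \ref{th1}(ii) is
\[
\gamma(\mu)=\frac{\sqrt{2\pi}}{8\tau\,\iota(\mu)}\exp\Big(-\frac{\pi^2+a^2}{2\tau^2}\Big).
\]
It is about $0.011$ for the standard normal law, and tends to $\pi/4$ as $\tau\to\infty$.

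\section{Discussion}
Under the logit link, a few post-treatment responses do almost all that a pre-treatment response does for identification. For moderate effects and three or four occasions, the ambiguity due to the unknown latent distribution is far below the sampling error of an ordinary trial. This gives a precise sense in which the shape of that distribution need not matter for a randomized between-subject effect. It does not show that a misspecified normal likelihood has equally small bias, since that model need not fit $(P_0,P_1)$. The guarantee applies to the estimator of Section 4.

Some limitations remain. The results rely on local independence and on a common effect among compliers. We have not found the sharp rate with occasion effects, nor the joint rate in $n$ and $T$ when $\sinh(\Delta/4)\ge2$; Theorem \ref{th1} itself has no restriction on the size of $\de$. Finally, missingness that depends on both $U$ and the treatment destroys the comparability of the arms. In that case a within-subject comparison such as that of \cite{B} keeps an advantage.

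\section*{Appendix}
\subsection*{A1: A saddle-point lemma}
The map $\xi=\tanh((z-i\pi)/4)$ sends the strip $0<\im z<2\pi$ onto the unit disc, and $i\pi$ to $0$. For real $u$, it sends $u$ and $u+2\pi i$ to the conjugate points $(\sinh(u/2)\mp i)/\cosh(u/2)$. In this coordinate
\[
e^z=-\Big(\frac{1+\xi}{1-\xi}\Big)^2,\qquad B=\frac{\rho-\xi^2}{1-\rho\xi^2}.
\]
Thus $\cV_\de$ consists of the rational functions of $\xi$ that are real on the unit circle, are invariant under $\xi\mapsto1/\xi$, and have poles only at $\pm\rho^{1/2}$ and $\pm\rho^{-1/2}$, of order at most $T$.

Fix $\mu$ and $\de$, and write $e_T=e_T(\de)$ and $\iota=\iota(\mu)$. Let $\de'_T=\de+\theta_Te_T$, with $\theta_T$ bounded. Let $B_T$ and $\rho_T$ be the versions of $B$ and $\rho$ for $\de'_T$. Everything below also holds along subsequences.

\begin{lemma}\label{saddle}
Let $R_T\in\cV_{\de'_T}$. Suppose that the functions $H_T(\xi)=R_T\,B_T^T$ are bounded on each compact subset of the open disc, uniformly in $T$. Then the functional (\ref{L}) satisfies
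\[
L(R_T)=\int R_T\,d\mu-32\,\iota\,\theta_TH_T(0)+o(1).
\]
\end{lemma}

\begin{proof}
Write $R_T=F_T-G_T$, so that
\[
L(R_T)=\int[F_T(u-\theta_Te_T/2)-G_T(u+\theta_Te_T/2)]\,d\mu .
\]
Since $e_T\lambda_T=32$, it suffices to show that $F_T'(u)$ and $G_T'(u)$ both equal $\lambda_T[H_T(0)\La'(u)+o(1)]$, uniformly in real $u$.

First we bound $R_T$ near the real line. Let $N_T$ be the maximum of $|R_T|$ on the unit circle, and fix $a\in(0,1)$. The function $R_TB_T^{-T}$ is analytic on the part $|B_T|\ge a$ of the Riemann sphere. The curves $|B_T|=a$ stay in a compact subset of the disc. The maximum principle gives $N_T\le K_aa^{-2T}$, and since $a$ is arbitrary, $N_T\le e^{o(T)}$. Applied to $H_T$, it gives $|R_T|\le N_T|B_T|^{-T}$ in the disc. Choose $\beta\in(0,\pi)$ so small that $|B_T(z)|\ge\rho^{1/2}$ for $0\le\im z\le\beta$ and all large $T$. By conjugation,
\[
\sup_{|\im z|\le\beta}|R_T(z)|\le N_T\rho^{-T/2}=o(\lambda_T).
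\]
By Cauchy's estimate, $F_T'-G_T'=R_T'$ is $o(\lambda_T)$ uniformly on the real line. It is therefore enough to treat $F_T'$ for $u\ge0$ and $G_T'$ for $u\le0$.

For $\re u>0$, formula (\ref{cauchy}) reads
\begin{equation}\label{contour}
F_T'(u)=\frac1{2\pi i}\int_\Gamma R_T(z)\La'(u-z+i\pi)\,dz,
\end{equation}
where $\Gamma$ is the segment from $0$ to $2\pi i$. The integrand has period $2\pi i$, and its poles are at $z=u$ and $z=i\pi\pm\de_T'/2$ modulo this period. So $\Gamma$ may be replaced by the polygonal path $\Gamma_\beta$ through
\[
-1,\quad i\beta,\quad2\pi i-i\beta,\quad2\pi i-1.
\]
On $\Gamma_\beta$, the kernel $\La'(u-z+i\pi)$ and its derivative are bounded uniformly in $u\ge0$. The two slanted pieces contribute $o(\lambda_T)$. The vertical piece contributes
\[
\frac1{2\pi}\int_{|t|\le\pi-\beta}\frac{H_T(i\tan(t/4))\,\La'(u-it)}{B_T(i\pi+it)^T}\,dt.
\]
The numerator is bounded and Lipschitz in $t$, uniformly in $T$ and $u$. Since $Te_T\to0$, we have $(B_T/B)^T\to1$ uniformly on the path. Formula (\ref{laplace}) gives the result. For $G_T'$, use the mirror image of $\Gamma_\beta$.
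\end{proof}

\subsection*{A2: Proof of Theorem \ref{th1}(ii)}
Transfer $\mu$ to the unit circle, dividing its mass equally between conjugate points. The law $\omega$ becomes normalized arc length, so the absolutely continuous part of $\mu$ has density $m/\omega$. Since $\La'=(\im\xi)^2/4$ on the circle, $\int\omega\log\La'\,du=-\log16$. Hence
\[
\Theta:=\exp\int\omega\log(m/\omega)\,du=16\,\iota\,\gamma(\mu).
\]
We use three classical facts \cite[Chapters 1 and 2]{Si}.
\begin{itemize}
\item \emph{Szeg\H o's theorem.} For a finite measure on the circle whose absolutely continuous part has density $m/\omega$, the infimum of the integral of $|Q|^2$ over polynomials with $Q(0)=1$ is $\Theta$, whatever the singular part. For a symmetric measure, real coefficients suffice, by convexity.
\item \emph{The Szeg\H o function.} If $\Theta>0$, there is a zero-free $D$ in the Hardy space $H^2$ with $|D|^2=m/\omega$ almost everywhere on the circle and $D(0)^2=\Theta$.
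\item \emph{The Fej\'er--Riesz theorem.} A nonnegative trigonometric polynomial of degree at most $N$ equals $|Q|^2$ on the circle, for a polynomial $Q$ of degree at most $N$.
\end{itemize}
Also, $B_T^T$ has modulus one on the circle and tends to zero locally uniformly in the disc. Each of its Fourier coefficients therefore tends to zero, and so
\begin{equation}\label{weak}
\int B_T^T\varphi\,|d\xi|\to0\quad\text{for every integrable }\varphi.
\end{equation}

\medskip\noindent\emph{Localization.} Apply Proposition \ref{sandwich} at $\de+2e_T$ and at $\de-2e_T$. By (\ref{basy}), $b_T\sim e_T$ at both points. Since $\de\in I_T(\mu,\de)$, it follows that $I_T(\mu,\de)\subset[\de-4e_T,\de+4e_T]$ for large $T$.

\medskip\noindent\emph{Outer bound.} Suppose that $\de'_T\in I_T(\mu,\de)$ and $\theta_T\to\theta\ne0$ along a subsequence. We show that $|\theta|\le\gamma(\mu)$.

Because $\xi^2=(\rho-B)/(1-\rho B)$, every real polynomial in $\xi$ is a uniform limit on the closed disc of functions
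\[
A=Q_0(B)+\frac\xi{1-\rho\xi^2}\,Q_1(B),
\]
with $Q_0,Q_1$ real polynomials. Let $\mu_s$ be the singular part of $\mu$, and let $a>0$. By Szeg\H o's theorem we can choose such an $A$ with $A(0)=1$ and $\int|A|^2d(\mu+\mu_s)\le\Theta+a$.

Define $A_T$ by the same formula with $\rho_T$ and $B_T$, so that $A_T\to A$ uniformly. Put $A_T^*(\xi)=B_T^TA_T(1/\xi)$. For a fixed $k$, this is $B_T^{T-k}$ times a function that is analytic and uniformly bounded in the closed disc. With $j=\operatorname{sign}\theta$, let
\[
R_T=jB_T^{-T}(A_T+jA_T^*)^2.
\]
Since $B_T(1/\xi)=1/B_T(\xi)$, this function is invariant under $\xi\mapsto1/\xi$ and equals $|A_T+jA_T^*|^2$ on the circle. For $T\ge k$ it is thus a nonnegative element of $\cV_{\de'_T}$. Moreover $H_T$ is uniformly bounded, and $H_T(0)\to j$.

On the absolutely continuous part of $\mu$, the cross term in $R_T$ has vanishing integral in the limit, by (\ref{weak}). On the singular part we use $R_T\le4|A_T|^2$. Hence $\limsup\int R_T\,d\mu\le2(\Theta+a)$. As $\de_T'$ is in the identified set, $L(R_T)\ge0$. Lemma \ref{saddle} gives $32\iota|\theta|\le2(\Theta+a)$. Letting $a\downarrow0$ yields $|\theta|\le\gamma(\mu)$.

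\medskip\noindent\emph{Inner bound.} Let $0<\gamma'<\gamma(\mu)$. Suppose that $|\theta_T|\le\gamma'$ and $\de'_T\notin I_T(\mu,\de)$ along a subsequence.

If $L$ were strictly positive on all nonzero nonnegative elements of $\cV_{\de'_T}$, it would be interior to the closure of the convex cone generated by the evaluations at real points. It would then lie in that cone \cite[Theorem 6.3]{Rock}, and $L(1)=1$ would make it a probability law. So there is a nonzero $R_T\ge0$ with $L(R_T)\le0$. Since $m>0$ almost everywhere, we may normalize it by $\int R_T\,d\mu=1$.

Apply the Fej\'er--Riesz theorem to $R_T|1-\rho_T\xi^2|^{2T}$. It gives $R_T=|A_T|^2$ on the circle, where now $A_T=Q_T/(1-\rho_T\xi^2)^T$ and $\deg Q_T\le2T$. The function $A_T^*=B_T^T\overline{A_T}$ extends analytically from the circle to the disc, and $H_T=A_TA_T^*$. Both $A_TD$ and $A_T^*D$ have norm at most one in $H^2$. As $D$ has no zeros, the hypothesis of Lemma \ref{saddle} holds.

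In the inner product of normalized arc length,
\[
|A_T(0)D(0)|=|\langle A_TD,1\rangle|,\qquad|A_T^*(0)D(0)|=|\langle A_TD,\,B_T^TD/\overline D\rangle|.
\]
By (\ref{weak}), the unit vectors $1$ and $B_T^TD/\overline D$ are asymptotically orthogonal. The squares of the two numbers above therefore sum to at most $1+o(1)$. Their product $\Theta|H_T(0)|$ is then at most $\frac12+o(1)$. Lemma \ref{saddle} gives
\[
L(R_T)\ge1-\frac{16\,\iota\,\gamma'}\Theta-o(1)=1-\frac{\gamma'}{\gamma(\mu)}-o(1),
\]
which contradicts $L(R_T)\le0$. The three steps together prove the result.\qed

\subsection*{A3: Uniform bounds for the scores}
Here $R$ is given by (\ref{q}), $0<\de\le\Delta$, and $K$ depends only on $\Delta$. The hypothesis on $\Delta$ means that $c^2<5$.

On the line $\im z=\pi/2$, put $y=\cosh(\re z/2)\ge1$. Then
\[
|B(z)|^2=\frac{c^2+y^2-\frac12-\sqrt2cy}{c^2+y^2-\frac12+\sqrt2cy}.
\]
This exceeds $\rho^2$ exactly when $\sqrt2y^2-(c^2+1)y+\sqrt2(c^2-\frac12)>0$. The discriminant is $(c^2-1)(c^2-5)$, so the inequality holds for $1<c^2<5$. It also holds for $c=1$, where the double root is $y=1/\sqrt2<1$. Now $B$ has no zeros for $0\le\im z<\pi$, and $|B|\to1$ as $|\re z|\to\infty$. By the minimum principle and compactness in $\de\in[0,\Delta]$, there are $\beta\in(\pi/2,\pi)$ and $t_0\in(0,\pi)$ such that
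\[
B(i\pi+it_0)\le|B(z)|\le1\qquad(0\le\im z\le\beta).
\]
It follows that $|\chi_k(v(z))|\le\chi_k(v(i\pi+it_0))$ for $|\im z|\le\beta$. On that strip $|v(z)|\le Ke^{-|\re z|}$, and hence $|R(z)|\le Kr(t_0)e^{-|\re z|}$.

Both $q(v(i\pi+it))$ and $\cos t$ decrease on $[0,\pi]$. They are therefore nonnegatively correlated under the probability density proportional to $v(i\pi+it)$, under which $\cos t$ has mean $e^{-d}$. Thus
\begin{equation}\label{kappa}
\kappa\ge\frac{e^{-d}}\pi\int_0^\pi r\ge\frac{e^{-d}}\pi\,t\,r(t)\qquad(0<t<\pi).
\end{equation}
Consequently $|R(z)|\le K\kappa e^{-|\re z|}$ for $|\im z|\le\beta$, and $\int_{\Gamma_\beta}|R|\,|dz|\le K\kappa$. By Cauchy's estimate, $R'$ obeys the same pointwise bound for $|\im z|\le\pi/2$.

For $\re u\ge0$ and $|\im u|\le\pi/2$, the kernel in (\ref{contour}) is at most $Ke^{-\re u}$ on $\Gamma_\beta$. This bounds $F'$ on the right half of the strip, and the mirror path bounds $G'$ on the left half. Since $F'-G'=R'$,
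\[
|F'(u)|+|G'(u)|\le K\kappa e^{-|\re u|}\qquad(|\im u|\le\pi/2).
\]
Write $f(u)/\kappa=\sum_{k\le T}a_k\zeta^k$, where $\zeta=2\La(u)-1$ maps the strip $|\im u|<\pi/2$ onto the unit disc. The last bound shows that the derivative of this polynomial in $\zeta$ is at most $K$ on the disc. By Parseval's identity $\sum k^2a_k^2\le K$, so $\sum_{k\ge1}|a_k|\le K$. The condition $f(-\infty)=0$ then bounds $a_0$. For independent responses with success probability $\La(u)$, the statistic $E[\prod_{t\le k}(2Y_t-1)\mid S]$ has mean $\zeta^k$ and is bounded by one. By uniqueness in (\ref{bern}), $|f_s|/\kappa\le K$. The same argument applies to $g$, so the scores are uniformly bounded.

It remains to evaluate $b_T^*$. Choose $t>0$ and $\rho'<\tanh^2(\Delta/8)$ such that $B(i\pi+it)\le\rho'$ for all $\de\le\Delta/2$. For these $\de$, (\ref{kappa}) gives $\kappa\ge(\rho')^{-T}/K$, while $\eta\le K$. So $b_T(\de)=o(e_T(\Delta))$ uniformly. On $[\Delta/2,\Delta]$, formula (\ref{basy}) applies, and $e_T$ is increasing there for large $T$. Hence $b_T^*\sim e_T(\Delta)$.\qed

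\begin{thebibliography}{99}\small
\bibitem{B} Bartolucci, F. (2007). On the conditional logistic estimator for repeated binary outcomes in two-arm experimental studies with non-compliance. arXiv:0710.2608.
\bibitem{BF} Bartolucci, F. and Farcomeni, A. (2012). Causal inference in paired two-arm experimental studies under non-compliance with application to prognosis of myocardial infarction. arXiv:1210.6678.
\bibitem{Ch} Chamberlain, G. (2010). Binary response models for panel data: identification and information. \emph{Econometrica} 78, 159--168.
\bibitem{CFHN} Chernozhukov, V., Fern\'andez-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. \emph{Econometrica} 81, 535--580.
\bibitem{DDL} Davezies, L., D'Haultf\oe uille, X. and Laage, L. (2021). Identification and estimation of average causal effects in fixed effects logit models. arXiv:2105.00879.
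\bibitem{DW} Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. arXiv:2301.13736.
\bibitem{DGK} Dobronyi, C., Gu, J. and Kim, K. (2021). Identification of dynamic panel logit models with fixed effects. arXiv:2104.04590.
\bibitem{HK} Heagerty, P. J. and Kurland, B. F. (2001). Misspecified maximum likelihood estimates and generalised linear mixed models. \emph{Biometrika} 88, 973--985.
\bibitem{IR} Imbens, G. W. and Rubin, D. B. (1997). Estimating outcome distributions for compliers in instrumental variables models. \emph{Review of Economic Studies} 64, 555--574.
\bibitem{LAM} Liti\`ere, S., Alonso, A. and Molenberghs, G. (2008). The impact of a misspecified random-effects distribution on the estimation and the performance of inferential procedures in generalized linear mixed models. \emph{Statistics in Medicine} 27, 3125--3144.
\bibitem{MN} McCulloch, C. E. and Neuhaus, J. M. (2011). Misspecifying the shape of a random effects distribution: why getting it wrong may not matter. \emph{Statistical Science} 26, 388--402.
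\bibitem{NHK} Neuhaus, J. M., Hauck, W. W. and Kalbfleisch, J. D. (1992). The effects of mixture distribution misspecification when fitting mixed-effects logistic models. \emph{Biometrika} 79, 755--762.
\bibitem{Ro} Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. \emph{Communications in Statistics, Theory and Methods} 23, 2379--2412.
\bibitem{RR} Robins, J. and Rotnitzky, A. (2004). Estimation of treatment effects in randomised trials with non-compliance and a dichotomous outcome using structural mean models. \emph{Biometrika} 91, 763--783.
\bibitem{Rock} Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.
\bibitem{Si} Simon, B. (2005). \emph{Orthogonal Polynomials on the Unit Circle, Part 1: Classical Theory}. American Mathematical Society.
\bibitem{TJC} Ten Have, T. R., Joffe, M. and Cary, M. (2003). Causal logistic models for non-compliance under randomized treatment with univariate binary response. \emph{Statistics in Medicine} 22, 1255--1283.
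\bibitem{VBBG} Vansteelandt, S., Bowden, J., Babanezhad, M. and Goetghebeur, E. (2011). On instrumental variables estimation of causal odds ratios. \emph{Statistical Science} 26, 403--422.
\end{thebibliography}

\end{document}
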